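# How Truthful Can a Preference Questionnaire Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planner who asks strategic agents $K$ pairwise comparisons each and then chooses an allocation and payments. Landolt et al. (2026) bound the gain from lying by $\tilde{\mathcal O}(K^{-1/2})$, the error of learning from noisy answers. We ask whether noise is the only reason why this gain is positive. At any small fixed welfare loss, the least possible gain with noise is $\Theta(K^{-1})$. Without noise, when the agents' costs depend on the same features, it is $\Theta(K^{-2})$, unless the convex hull of the features is a zonoid, in which case it is zero. In particular, with two agents and three alternatives, no finite protocol is both exactly truthful and nearly efficient, whatever payments it uses. On $d$-dimensional zonoids, the worst-case welfare loss of exact truthfulness is $\Theta(K^{-(d+2)/(3d)})$. When the agents' features are independent, as in demand response, exact truthfulness is always compatible with vanishing loss.

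## 1 INTRODUCTION

The Vickrey–Clarke–Groves (VCG) mechanism is truthful and efficient, but it asks every agent for a whole cost function. A household in an electricity market, or a resident consulted on a public project, can more realistically say which of two options is better. Landolt et al. (2026) therefore run VCG on costs learned from a questionnaire of $K$ pairwise comparisons. They show that lying gains at most $\tilde{\mathcal O}(K^{-1/2})$.

Their analysis charges all of this gain to statistical error. This suggests that a well-designed questionnaire would be exactly truthful for respondents who make no mistakes. For a yes/no decision this is correct: ask each agent whether she accepts at each of $K$ prices, and charge her threshold price.

In this paper, we show that it fails as soon as there are three alternatives, and we determine by how much.

### 1.1 Related work

Kandasamy et al. (2023) learn VCG from numerical feedback, and Landolt et al. (2026) learn it from comparisons. Both give upper bounds on the gain from lying. The lower bound of Kandasamy et al. concerns regret against the VCG outcome.

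For agents with a single private number, limiting the number of messages does not conflict with exact truthfulness (Blumrosen and Feldman, 2006; Blumrosen et al., 2007). For richer valuations, dominant strategies can require exponentially more communication than ex post equilibrium (Rubinstein et al., 2021; Dobzinski et al., 2022; see also Qiu, 2026). Those results concern the growth of communication with the size of the market. Our obstruction appears in a fixed market with real-valued costs, for every finite amount of communication, and already in ex post equilibrium.

Roberts (1979) characterizes deterministic truthful mechanisms on unrestricted domains, whereas we allow lotteries and bounded types. The closest antecedent of our argument is Gibbard (1977, 1978). He shows that, without money, truthful lottery schemes are mixtures of single-agent rules and two-outcome votes. We borrow his observation that crossing an indifference boundary can move the outcome in only one direction. We show that a finite questionnaire produces a similar rigidity even with money, and we quantify it for approximate truthfulness.

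### 1.2 Contributions

Let $\beta$ be the rationality parameter of the Bradley–Terry model. For a small fixed welfare loss and large $K$, the least possible gain from lying is as follows.

| Features | Noisy answers, $1\le\beta\le K$ | Noiseless answers, $\beta=\infty$ |
|---|---|---|
| Shared, hull not a zonoid | $\Theta(1/(\beta K))$ | $\Theta(K^{-2})$ |
| Shared, hull a zonoid | $\Theta(1/(\beta K))$ | $0$ |
| Independent | $\Theta(1/(\beta K))$ | $0$ |

- Our main result is the $K^{-2}$ lower bound and the identification of its exceptions (Theorem 2). It holds for arbitrary queries, lotteries and payments.
- We find the optimal worst-case welfare loss of exact truthfulness on zonoids (Theorem 3).
- We complete the table by treating noise with standard tools (Theorem 1) and by constructing exactly truthful questionnaires for independent features (Theorem 4).

### 1.3 Notation

The closed Euclidean unit ball of $\mathbb R^d$ is $\Theta$, and $\operatorname{dist}(\theta,H)$ is the distance from $\theta$ to a hyperplane $H$. Constants $c,C>0$ may change between lines and may depend on the market, including $N$ and $d$. They do not depend on $K$, $\beta$ or the mechanism. Rates stated for a fixed welfare loss may also hide a dependence on that loss.

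## 2 BACKGROUND AND PROBLEM FORMULATION

### 2.1 Markets

There are $N\ge2$ agents and a compact set $\mathcal F$ of feasible allocations. Agent $i$ has cost $c_i(a)=\langle\theta_i,\phi_i(a)\rangle$, with private type $\theta_i\in\Theta$. The known map $\phi_i$ is continuous, has norm at most 1, and its differences on $\mathcal F$ span $\mathbb R^d$. This is the linear model of Landolt et al. with normalized bounds. Adding the constant 1 would make all costs nonnegative and change nothing below.

The planner may choose a lottery. Writing $z_i=-\mathbb E\phi_i(a)$, agent $i$ has expected utility $\langle\theta_i,z_i\rangle+p_i$ when she is paid $p_i$. Let $\mathcal Z\subset\mathbb R^{Nd}$ be the compact convex set of attainable vectors $(z_1,\dots,z_N)$.

### 2.2 Preference model

A query presents two allocations or lotteries, each with a hypothetical payment. We summarize it by a pair $(x,t)$, with $\|x\|\le2$, such that the utility difference is $\langle\theta_i,x\rangle-t$. Truthful answers are independent and equal 1 with probability
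$$\sigma\bigl(\beta(\langle\theta_i,x\rangle-t)\bigr),\qquad \sigma(s)=1/(1+e^{-s}).$$
Here $\beta\in[1,\infty]$. For $\beta=\infty$, the truthful answer is $\mathbf 1\{\langle\theta_i,x\rangle\ge t\}$.

Landolt et al. include payments in their preference model, although their main algorithms use $t=0$. Our upper bounds use $t\ne0$, and our lower bounds cover both cases.

### 2.3 Problem formulation

A *questionnaire mechanism* consists of a fixed list of at most $K$ queries for each agent and a map from answers to a lottery and payments. We evaluate it by two numbers.

1) Its **gain** is the supremum of $u_i(y_i,y_{-i})-\mathbb E\,u_i(\bar y_i,y_{-i})$ over agents $i$, types $\theta_i$ and answer vectors $y_i,y_{-i}$. Here $u_i$ is her utility and $\bar y_i$ denotes truthful answers.

2) Its **loss** is the supremum over type profiles of the expected social cost $\sum_ic_i(a)$ under truthful answers, minus the minimum social cost.

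The mechanism is *exactly truthful* if its gain is zero. As in Landolt et al., there is no budget constraint, so a flat payment ensures individual rationality without affecting either number.

> **Problem:** What is the infimum $\Gamma(K,\beta,\epsilon)$ of the gain over mechanisms with loss at most $\epsilon$? Is it zero when the answers are noiseless?

## 3 GENERAL MARKETS: ALGORITHM AND ANALYSIS

### 3.1 Algorithm components

**Price lists.** To learn $\tau=\langle\theta_i,x\rangle\in[-2,2]$, fix a resolution $M\ge4$ and prices $t_k=k/(M-|k|)$ for $|k|<M$. Ask $(x,t_k)$ for $1-M<k<M$, and from the answers $y_k$ compute
$$S=t_{1-M}+\sum_k(t_k-t_{k-1})\,y_k .$$
This is a version of the Spearman–Kärber estimator (Kärber, 1931; see also Lewbel, 2000). The *reported interval* is the interval $[t_k,t_{k+1})$ that contains $S$ after clipping to $[-2,2]$. We set $\hat\tau=t_k$. The procedure does not use $\beta$.

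**Lemma 1.** *Let $D$ be the distance from $\tau$ to the reported interval. Then $|\hat\tau-\tau|\le D+18/M$, and truthful answers give $\mathbb E[D(D+1/M)]\le C/(\beta M)$.*

**Regularized VCG.** We add a strongly concave term to the objective. Such terms are known to be compatible with Groves payments (for example, Huang and Kannan, 2012).

### 3.2 Algorithm

**Algorithm 1** (input: $K\ge8d$ and $\lambda>0$).

1. For each agent $i$, choose $d$ linearly independent feature differences $x_{il}$. Run a price list of resolution $\lfloor K/(2d)\rfloor$ on each.
2. Solve $\langle\hat\theta_i,x_{il}\rangle=\hat\tau_{il}$ for $\hat\theta_i$.
3. Choose $z\in\mathcal Z$ maximizing $\sum_j\langle\hat\theta_j,z_j\rangle-\frac\lambda2\|z\|^2$.
4. Pay $p_i=\sum_{j\ne i}\langle\hat\theta_j,z_j\rangle-\frac\lambda2\|z\|^2$.

### 3.3 Theoretical guarantees

**Theorem 1.** *In every market, the following hold.*

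1) **Upper bound:** *With $v=1/(\beta K)+1/K^2$, Algorithm 1 has gain at most $Cv/\lambda$ and loss at most $C(\lambda+\sqrt v)$.*

2) **Lower bound:** *There is $\epsilon_0>0$ such that $\Gamma(K,\beta,\epsilon_0)\ge c/(\beta K)$ for all $K\geq1$ and $\beta\geq1$.*

For $\beta=1$ and $\lambda=K^{-1/2}$, this recovers the rates of Landolt et al. in expectation. At a fixed loss, the term $1/(\beta K)$ is optimal. The term $1/K^2$ comes from rounding, and the next section decides when it can be removed.

**Proof idea.** Regularization makes the gain quadratic in the estimation error. Conversely, two types that cannot be distinguished statistically share a nearly optimal answer vector. This limits how fast the allocation can change with the type. Appendix B has the details.

## 4 SHARED FEATURES: ALGORITHM AND ANALYSIS

Suppose that $\phi_1=\dots=\phi_N=\phi$, as in a public decision. An outcome is then a point $z$ of the convex body $Z=-\operatorname{conv}\phi(\mathcal F)$, whose support function is $h(\theta)=\max_{z\in Z}\langle\theta,z\rangle$.

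A *zonotope* is a finite Minkowski sum of segments, and a *zonoid* is a Hausdorff limit of zonotopes. Equivalently (Schneider, 2014, §3.5), $Z$ is a zonoid if
$$h(\theta)=\langle z_0,\theta\rangle+\int|\langle n,\theta\rangle|\,d\mu(n)\tag{1}$$
for some $z_0$ and some finite nonnegative measure $\mu$ on the unit sphere. Cubes and balls are zonoids. Triangles and octahedra are not. Three alternatives with freely varying cost differences give a triangle.

### 4.1 Algorithm

Fix $r>0$ with $r\Theta\subseteq Z-Z$, so that every vector of length $r$ can be queried.

**Algorithm 2** (input: $M$, $\lambda$, and a zonotope $Y=z_0+\sum_{j=1}^m[0,\alpha_jx_j]\subseteq Z$ with $\alpha_j>0$ and $\|x_j\|=r$).

1. For each agent $i$ and each $j$, run a price list of resolution $M$ on $x_j$.
2. Let $q_j$ be $\frac12+\frac1\lambda\sum_i\hat\tau_{ij}$ clipped to $[0,1]$. Choose $z=z_0+\sum_j\alpha_jq_jx_j$.
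3. Let $q_{ij}(l)$ be the value $q_j$ would take if $\hat\tau_{ij}=t_l$. If $\hat\tau_{ij}=t_k$, charge agent $i$ for list $j$ the threshold payment (Myerson, 1981)
$$\alpha_j\sum_{1-M<l\le k}t_l\bigl(q_{ij}(l)-q_{ij}(l-1)\bigr).$$

### 4.2 Theoretical guarantees

A *finite protocol* gives each agent finitely many strategies and maps each strategy profile to a lottery and payments. Deterministic adaptive interviews of bounded length are examples.

**Theorem 2.** *Suppose the features are shared.*

1) **Non-zonoids:** *If $Z$ is not a zonoid, there is $\epsilon_0>0$ such that*
$$\Gamma(K,\infty,\epsilon_0)\ge c/K^2\quad\text{for all }K\ge1.$$
*Moreover, no finite protocol has a pure ex post equilibrium with loss at most $\epsilon_0$.*

2) **Zonoids:** *If $Z$ is a zonoid, then for every $\epsilon>0$ there is $C_\epsilon$ such that $\Gamma(K,\beta,\epsilon)\le C_\epsilon/(\beta K)$ for all $K\ge C_\epsilon$ and $\beta\in[1,\infty]$. In particular, $\Gamma(K,\infty,\epsilon)=0$ for these $K$.*

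Outside zonoids, VCG is therefore not a limit of exactly truthful finite protocols. The gap is not negligible. For an equilateral triangle inscribed in the unit circle, exact truthfulness forces a loss above $0.06$ for every $K$ (Appendix F).

**Proof idea.** Each query is a hyperplane in an agent's type space. When agent 1 crosses it, her incentives force the outcome to jump almost along its normal. Agent 2's incentives force this jump to be almost a gradient field in his own type. A gradient field with a fixed direction can vary only in that direction. Hence the curvature of $h$ must be a positive combination of one-dimensional pieces, which is the form (1). At gain $\gamma$, we show that these approximations cost $\mathcal O(K^2\gamma)$ in total, however the hyperplanes are arranged. Appendix C carries this out.

On zonoids exact truthfulness is possible, and we can determine what it costs.

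**Theorem 3.** *Let $\beta=\infty$ and $d\ge2$. On every zonoid, some exactly truthful questionnaire has loss at most $CK^{-(d+2)/(3d)}$. If $Z$ is the unit ball, every exactly truthful questionnaire has loss at least $cK^{-(d+2)/(3d)}$.*

Without exact truthfulness, Algorithm 1 attains loss $\mathcal O(1/K)$. The price of exactness on the ball is thus polynomial in $K$.

**Proof idea.** Approximating the ball by a zonotope to accuracy $\epsilon$ takes about $\epsilon^{-2(d-1)/(d+2)}$ directions (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). In Appendix D we show that this many query hyperplanes must pass within $\mathcal O(\epsilon)$ of almost every type near the origin.

## 5 INDEPENDENT FEATURES AND DEMAND RESPONSE

We call the features *independent* if the points $(\phi_1(a),\dots,\phi_N(a))$, $a\in\mathcal F$, affinely span $\mathbb R^{Nd}$.

**Theorem 4.** *With independent features, $\Gamma(K,\infty,\epsilon)=0$ for every $\epsilon>0$ and all sufficiently large $K$.*

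**Proof idea.** We build a separate, exactly truthful approximation of VCG for each agent. These approximations nearly agree, and independence lets one lottery realize all of them. See Appendix E.

The theorem covers the electricity market of Landolt et al. when flexibility is continuous. There the features are $a_{i,l}^2$, and $\mathcal F$ contains a relatively open part of the hyperplane $\sum a_{i,l}=P>0$. If $\sum w_{i,l}a_{i,l}^2$ is constant on that part, then all the products $w_{i,l}a_{i,l}$ agree there. This forces $w=0$, so the features are independent.

## 6 CONCLUSION

The gain from lying in a preference questionnaire has two sources. Noise contributes order $1/(\beta K)$. With shared features, finiteness contributes order $1/K^2$ even without noise, except on zonoids.

Several cases remain open. For non-zonoids, our bounds do not match when $K\ll\beta<\infty$. We have not classified partially shared features, treated randomly drawn questionnaires, or optimized the dependence on $N$ and $d$.

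# Supplementary Material

## A Technical results

### A.1 Proof of Lemma 1

The spacing of the prices is $\delta_k=t_k-t_{k-1}=(1+|t_k|)(1+|t_{k-1}|)/M$. Hence
$$1/M\le\delta_k\le2(1+|s|)^2/M\qquad\text{for all }s\in[t_{k-1},t_k].$$
Intervals that meet $[-2,2]$ therefore have length at most $18/M$, which gives the first claim. If $\beta=\infty$, then $D=0$. Otherwise, put $d_k=|\tau-t_k|$ and note that $\sum_ke^{-\beta d_k/2}\le C(1+M/\beta)$.

**Case $\beta\le M$.** Let $[s]$ be the largest grid point not exceeding $s$, or $t_{1-M}$ if there is none. Then $|[s]-s|\le2(1+|s|)^2/M$ for all real $s$. We have $\mathbb ES=\mathbb E\,[\tau+\xi]$, where $\xi$ is centered logistic with scale $1/\beta$. So $S$ has bias at most $C/M$. Since $(1+|t_k|)^4\le Ce^{\beta d_k/2}$,
$$\operatorname{Var}S\le\sum_k\delta_k^2e^{-\beta d_k}\le\frac C{M^2}\sum_ke^{-\beta d_k/2}\le\frac C{\beta M}.$$
The claim follows from $D\le|S-\tau|$ and $D/M\le D^2+M^{-2}$.

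**Case $\beta>M$.** The statistic $S$ is monotone in the answers. Hence $D$ is at most the largest $d_k$ among answers that differ from the noiseless ones, and is zero if there are none. Thus
$$\mathbb E[D(D+1/M)]\le\sum_kd_k(d_k+1/M)e^{-\beta d_k}\le\frac C{\beta M}\sum_ke^{-\beta d_k/2}\le\frac C{\beta M}.\qquad\square$$

### A.2 A certificate for non-zonoids

**Lemma 2.** *If $Z$ is not a zonoid, there is a finite signed measure $\nu$ on $B=\frac18\Theta$ that annihilates affine functions and satisfies*
$$\int h\,d\nu<0,\qquad\int\operatorname{dist}(\cdot,H)\,d\nu\ge0\quad\text{for every hyperplane }H.$$

*Proof.* Let $\mathcal R$ be the convex cone in $C(B)$ generated by affine functions and distances to hyperplanes. By the Hahn–Banach theorem, it suffices to show that $h$ is not in its closure. Suppose that $R_k\in\mathcal R$ converge uniformly to $h$.

Consider the functional "mean over $\partial B$ minus value at 0". It vanishes on affine functions and is nonnegative on distances. It is at least $c$ on $\operatorname{dist}(\cdot,H)$ when $H$ meets $B/2$. So the hyperplanes meeting $B/2$ have bounded total weight in $R_k$. They form a compact set, and all other distances are affine on $B/2$.

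Passing to a weakly convergent subsequence gives $h=\ell+\int\operatorname{dist}(\cdot,H)\,d\mu(H)$ on $B/2$, with $\ell$ affine and $\mu\ge0$ finite. Take directional derivatives at 0. The left side is unchanged, by homogeneity. On the right, hyperplanes that miss 0 contribute a linear function. We obtain (1), a contradiction. $\square$

### A.3 Nearly truthful mechanisms

In A.3 and A.4, the features are shared, $d\ge2$ and $\beta=\infty$. Agents $3,\dots,N$ have type 0. We write $z(\theta,\omega)$ for the outcome when agents 1 and 2 have types $\theta$ and $\omega$ and everyone answers truthfully.

An agent's *walls* are the distinct hyperplanes $\{\langle\cdot,x\rangle=t\}$ of her queries that meet the interior of $\Theta$. They cut $\Theta$ into *cells*, and $z$ is constant on each product of cells.

Fix $\omega$. Let $u(\theta)$ be agent 1's truthful utility, and let $V(\theta)=V(\theta;\omega)$ be her best utility over all answers. Then $u$ is affine on each cell with gradient $z$, and $V$ is convex. If the gain is at most $\gamma$, then
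$$0\le W:=V-u\le\gamma .$$
In particular, $u$ jumps by at most $\gamma$ across a wall. The same statements hold for agent 2.

Let $\mathcal H$ be the set of walls of agent 1. For $H\in\mathcal H$, fix a unit normal $n_H$. For almost every $\theta\in H\cap\Theta$, let $\Delta_H(\theta,\omega)$ be the jump of $z(\cdot,\omega)$ when $H$ is crossed at $\theta$ in direction $n_H$. Let $P_n$ denote the projection onto $n^\perp$, and let $Q=[-d^{-1/2},d^{-1/2}]^d\subset\Theta$.

**Lemma 3.** *Suppose the gain is at most $\gamma$.*

(a) *For every $\omega$ and $H\in\mathcal H$, we have $\int_{H\cap\Theta}\|P_{n_H}\Delta_H\|\le CK\gamma$.*

(b) *For every $\theta$ and every smooth divergence-free field $F$ supported in the interior of $\Theta$,*
$$\Bigl|\int\langle z(\theta,\omega),F(\omega)\rangle\,d\omega\Bigr|\le CK\gamma\|F\|_\infty .$$

(c) *Let $\Psi(\theta,n)\ge0$ be $\Lambda$-Lipschitz, even in the unit vector $n$, and zero for $\theta$ outside the interior of $Q$. For every $\omega$,*
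$$\sum_{H\in\mathcal H}\int_H\Psi(\theta,n_H)\,\langle\Delta_H,n_H\rangle\ge-C\Lambda K^2\gamma .$$

*Proof.* **(a)** Take a generic line in $H$ with unit direction $e$. The jump of $u$ across $H$ lies in $[-\gamma,\gamma]$. Along the line it is affine on each of at most $K$ intervals, with slope $\langle\Delta_H,e\rangle$. So $|\langle\Delta_H,e\rangle|$ has integral at most $2K\gamma$ along the line. Integrate over parallel lines and sum over an orthonormal basis of $n_H^\perp$.

**(b)** On each cell of agent 2, $z(\theta,\cdot)$ is the gradient of his truthful utility. Apply the divergence theorem on each cell. What remains is an integral over his at most $K$ walls, of the jump in utility times the normal component of $F$. That jump is at most $\gamma$.

**(c)** *Reduction to lines.* Expand $\langle\Delta_H,n_H\rangle$ in coordinates, and consider the term of a coordinate vector $e$. Surface measure on $H$, multiplied by $|\langle n_H,e\rangle|$, projects to Lebesgue measure on $e^\perp$. So this term is the integral, over lines parallel to $e$, of
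$$\Sigma=\sum_{j=1}^J\Psi_j(s_j-s_{j-1}).$$
Here the walls cut the line, within $Q$, into consecutive intervals $I_0,\dots,I_J$. The number $s_j$ is the value of $\langle z,e\rangle$ on $I_j$, and $\Psi_j$ is the value of $\Psi$ at the $j$th crossing. At the two faces of $Q$ we have $\Psi_0=\Psi_{J+1}=0$.

Let $g_j$ be the right derivative of $W$ in direction $e$ at the midpoint of $I_j$. Since $V$ is convex, $s_j+g_j$ is nondecreasing in $j$. Summation by parts gives
$$\Sigma\ge-\sum_{j=1}^J\Psi_j(g_j-g_{j-1})\ge-\sum_{j=0}^J|g_j|\,|\Psi_{j+1}-\Psi_j| .$$

The two hyperplanes that bound $I_j$ are graphs of affine functions over $e^\perp$. For each other coordinate vector $e'$, let $\alpha_j(e')$ be the absolute difference of their slopes in direction $e'$. Their unit normals, oriented along $e$, differ by at most $\sum_{e'}\alpha_j(e')$. Therefore
$$|\Psi_{j+1}-\Psi_j|\le\Lambda\Bigl(|I_j|+\sum_{e'}\alpha_j(e')\Bigr).$$
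On $I_j$, the function $W$ is convex with values in $[0,\gamma]$, so $|g_j||I_j|\le2\gamma$. The terms $|I_j|$ thus contribute at most $C\Lambda K\gamma$.

*The slope terms.* Fix $e'$ and a generic plane parallel to $e$ and $e'$. The walls cut its intersection with $Q$ into convex polygons with $\mathcal O(K^2)$ edges in total. Cut each polygon parallel to $e$ through its own vertices. This gives $\mathcal O(K^2)$ trapezoids, possibly triangles. On each of them, $\alpha_j(e')$ is a constant $\alpha$.

Parametrize the cross-sections of one trapezoid by their $e'$-coordinate $s\in[0,b]$, oriented so that their length is nondecreasing. The last cross-section has length at least $\alpha b$. Let $w(s)$ be the value of $W$ at the midpoint of cross-section $s$, and let $g(s)$ be its right derivative there in direction $e$.

The midpoint is affine in $s$, so $w$ is convex with values in $[0,\gamma]$. In particular $\int|w'|\le2\gamma$. At the midpoint, choose a supporting plane of $W$ with slope $g(s)$ in direction $e$. Evaluating it at both ends of the last cross-section gives, for almost every $s$,
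$$\gamma\ge w(s)+w'(s)(b-s)+\tfrac12\alpha b\,|g(s)| .$$
Hence $\alpha|g|\le2\gamma/b+2|w'|$, and $\int_0^b\alpha|g|\,ds\le6\gamma$. Sum over trapezoids, integrate over parallel planes, and sum over $e$ and $e'$. $\square$

### A.4 Exactly truthful mechanisms

**Lemma 4.** *Suppose the gain is zero and the loss is at most $\epsilon$. For every unit vector $e$, the one-sided slopes of $r\mapsto V(-\omega+re;\omega)$ at $r>0$ lie in $[h(e)-\epsilon/r,\ h(e)]$ while the ray is inside $\Theta$. Moreover, for $\omega$ in a cell of agent 2,*
$$V(\theta;\omega)=f(\theta)+\ell_\omega(\theta)+\sum_{H\in\mathcal H}b_H(\omega)\operatorname{dist}(\theta,H).\tag{2}$$
*Here $\ell_\omega$ is affine, $b_H(\omega)\ge0$, and $f$ is convex with $0\le f(\theta)\le\epsilon\|\theta\|$.*

*Proof.* Now $u=V$, and $z(\theta,\omega)\in Z$ is a subgradient of $V$. At $\theta=-\omega+re$, the loss bound says $r\langle e,z\rangle\ge rh(e)-\epsilon$. This gives the first claim.

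Consider two adjacent cells of agent 2, separated by a wall with normal $n$. His utility is continuous, so $z$ jumps by a multiple of $n$, whatever $\theta$ is. The two corresponding functions $V(\cdot;\omega)$ therefore differ by a function whose gradient is parallel to $n$. This difference is a continuous piecewise affine function of $\langle n,\theta\rangle$, with kinks only on walls in $\mathcal H$. So it is an affine function plus a signed combination of the functions $\operatorname{dist}(\cdot,H)$.

Any two cells are joined by a chain of adjacent cells. This gives (2) with signed coefficients and $f=V(\cdot;\omega_0)$ for a fixed $\omega_0$.

Next, move $\min_\omega b_H(\omega)\operatorname{dist}(\cdot,H)$ into $f$ for every $H$. The coefficients become nonnegative, and each vanishes for some $\omega$. Near a point that lies only on $H$, the function $f$ differs by an affine function from $V(\cdot;\omega)$ for such an $\omega$. Thus $f$ is convex on generic lines, and hence convex. Subtracting a supporting affine function gives $f\ge f(0)=0$.

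Finally, take $\omega=r_0e$ in a cell. The ray $-\omega+re$ reaches the origin at $r=r_0$. From just before that point onward, the slope of $V$ increases by at most $\epsilon/r_0$. All terms of (2) are convex, so the same holds for $f$. The left slope of $f$ at the origin is at most 0, so $f(se)\le\epsilon s/r_0$. Such $\omega$ are dense, and letting $r_0\uparrow1$ completes the proof. $\square$

## B Proof of Theorem 1

**Upper bound.** Lemma 1 gives $\mathbb E\|\hat\theta_i-\theta_i\|^2\le Cv$ for a truthful agent. Fix the others' answers. Agent $i$'s utility at outcome $z$ is
$$U(z)=\langle\theta_i,z_i\rangle+\sum_{j\ne i}\langle\hat\theta_j,z_j\rangle-\tfrac\lambda2\|z\|^2 .$$
Her truthful outcome $\hat z$ maximizes $U(z)+\langle\hat\theta_i-\theta_i,z_i\rangle$. By strong concavity, every $z\in\mathcal Z$ satisfies
$$U(z)-U(\hat z)\le\langle\hat\theta_i-\theta_i,\hat z_i-z_i\rangle-\tfrac\lambda2\|z-\hat z\|^2\le\frac{\|\hat\theta_i-\theta_i\|^2}{2\lambda}.$$
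This bounds the gain. The loss is at most $\lambda N/2+2\sum_i\mathbb E\|\hat\theta_i-\theta_i\|$.

**Lower bound.** Let $\beta<\infty$, and consider a mechanism with gain $\gamma$ and loss at most $\epsilon$. Give agent 1 the type $te$, where $e$ is a unit vector and $t\in[-1,1]$. Let the others have type 0 and answer truthfully. Let $w>0$ be the length of the range of $\langle e,z_1\rangle$ over $\mathcal Z$.

For her answer vector $y$, let $s(y)$ and $p(y)$ be the expectations of $\langle e,z_1\rangle$ and $p_1$. Define
$$V(t)=\max_y\{ts(y)+p(y)\},\qquad R_t(y)=V(t)-ts(y)-p(y)\ge0.$$
Under truthful answers, $\mathbb E_tR_t\le\gamma$. Hence $V(t')\ge V(t)-\gamma+(t'-t)\,\mathbb E_ts$ for all $t'$.

The loss bound gives $\mathbb E_{1/4}s-\mathbb E_{-1/4}s\ge w-8\epsilon$. Taking $(t,t')=\pm(\frac14,\frac12)$ shows that every chord slope of $V$ in $[\frac12,1]$ exceeds every chord slope in $[-1,-\frac12]$ by at least $w-8\epsilon-8\gamma$.

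For her queries $(x_k,t_k)$, put $b_k=\beta\langle e,x_k\rangle$. The Fisher information of her answers is $I(t)=\sum_kb_k^2\,\sigma'(b_kt-\beta t_k)$, so $\int I\le\sum_k|b_k|\le2\beta K$.

Partition $[-1,1]$ into intervals $T_j$ on which $\int\sqrt{I+1}$ has a common value in $[\frac14,\frac12]$. Then $|T_j|\le\frac12$. By Cauchy–Schwarz, $1/|T_j|\le16\int_{T_j}(I+1)$.

Let $t,t'$ be the endpoints of $T_j\cup T_{j+1}$. Their answer distributions have total variation distance at most $\frac12\int_t^{t'}\sqrt I\le\frac12$. So some $y$ has $R_t(y)+R_{t'}(y)\le4\gamma$. By convexity, $R_{\cdot}(y)$ lies in $[0,4\gamma]$ throughout $[t,t']$. The chord slopes of $V$ on $T_j$ and $T_{j+1}$ thus differ by at most $4\gamma(1/|T_j|+1/|T_{j+1}|)$. Summing over $j$,
$$w-8\epsilon-8\gamma\le256\,\gamma(\beta K+1).$$
The claim follows with $\epsilon_0=w/16$. $\square$

## C Proof of Theorem 2

### Non-zonoids

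Here $d\ge2$, since a segment is a zonoid. We construct a linear functional $\mathcal I$ of the outcome rule. It will be negative for nearly efficient rules, and at least $-CK^2\gamma$ for rules with gain $\gamma$.

**The functional.** Take $\nu$ from Lemma 2. Let $\rho$ be a smooth probability density supported in the interior of $Q\cap\frac18\Theta$, and write $f_\rho(x)=\int f(x+\theta)\rho(\theta)\,d\theta$. Choose its support so close to 0 that
$$\int(h_\rho)_\rho\,d\nu=-2c_0<0 .$$
Define a smooth symmetric matrix field, supported in $\frac14\Theta$, by
$$A(\omega)=\int\!\!\int_0^1(1-s)\,xx^\top\rho(\omega-sx)\,ds\,d\nu(x).$$
Since $\nu$ annihilates affine functions, Taylor's formula gives
$$\int\operatorname{tr}(A\,\nabla^2f)=\int f_\rho\,d\nu\tag{3}$$
for every convex $f$, with the Hessian taken in the sense of distributions.

Apply (3) to $f=|\langle n,\cdot\rangle-t|$ for a unit vector $n$. Its smoothing $f_\rho$ is an average of distances to hyperplanes, so
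$$a(n,t):=\int_{\langle n,\omega\rangle=t}n^\top A(\omega)\,n\ \ge\ 0.\tag{4}$$
Now set
$$\mathcal I(z)=-\iint\langle z(\theta,\omega),A(\omega)\nabla\rho(\theta)\rangle\,d\theta\,d\omega .$$

**Efficiency.** The efficient rule is $z^*(\theta,\omega)=\nabla h(\theta+\omega)$ almost everywhere. Integration by parts and (3) give
$$\mathcal I(z^*)=\int\operatorname{tr}(A\,\nabla^2h_\rho)=-2c_0 .$$
Wherever $h$ is differentiable at $s$, the set $\{z\in Z:\langle s,z\rangle\ge h(s)-\epsilon\}$ shrinks to $\{\nabla h(s)\}$ as $\epsilon\downarrow0$. By dominated convergence, there is $\epsilon_0>0$ such that every rule with loss at most $\epsilon_0$ satisfies
$$\mathcal I(z)\le-c_0.\tag{5}$$

**Truthfulness.** Since $z$ is piecewise constant, integration by parts in $\theta$ gives
$$\mathcal I(z)=\sum_{H\in\mathcal H}\int_H\rho(\theta)\int\langle\Delta_H(\theta,\omega),A(\omega)n_H\rangle\,d\omega\,d\theta .\tag{6}$$
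We split $A(\omega)n$ into three fields, one for each part of Lemma 3.

Let $\chi$ be a smooth radial probability density on $\mathbb R^{d-1}$, supported in the ball of radius $\frac14$. Put
$$\psi(n,\omega)=a(n,\langle n,\omega\rangle)\,\chi(P_n\omega).$$
This function is smooth, even in $n$, and nonnegative by (4). By construction, $g_n=n^\top An-\psi(n,\cdot)$ has integral zero on every hyperplane normal to $n$.

We use the following standard fact (Bogovskii, 1979). On an open ball there is a linear integral operator, bounded in the supremum norm, that sends each smooth compactly supported function of mean zero to a smooth compactly supported field with that divergence. In one dimension it is ordinary integration.

Apply this operator on each hyperplane normal to $n$, using the ball $\|P_n\omega\|<\frac12$. We obtain a smooth field $U_n\perp n$, supported in the interior of $\Theta$, with $\operatorname{div}U_n=g_n$. Its derivative $D_nU_n$ in the spatial direction $n$ is the same operator applied to $D_ng_n$. It is therefore bounded uniformly in $n$. Now
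$$An=\psi n+F_n+T_n,\qquad F_n=g_nn-D_nU_n,\qquad T_n=D_nU_n+P_nAn .$$
The field $F_n$ is divergence-free and $T_n\perp n$. Both are bounded uniformly in $n$.

Insert this decomposition into (6).

- The term $\psi n$ contributes at least $-CK^2\gamma$. This is Lemma 3(c), applied for each $\omega$ with $\Psi(\theta,n)=\rho(\theta)\psi(n,\omega)$.
- For each $H$ and $\theta$, the jump $\Delta_H(\theta,\cdot)$ is a difference $z(\theta^+,\cdot)-z(\theta^-,\cdot)$. By Lemma 3(b), the term $F_n$ contributes at most $CK\gamma$ in absolute value per wall.
- By Lemma 3(a), the term $T_n$ contributes at most $CK\gamma$ in absolute value per wall.

There are at most $K$ walls, so $\mathcal I(z)\ge-CK^2\gamma$. Together with (5), this gives $\gamma\ge c/K^2$.

**Finite protocols.** Each strategy profile gives an agent a utility that is affine in her type. Take as her walls the finitely many hyperplanes on which two such functions with different slopes agree. In an ex post equilibrium, her utility is a maximum of some of these functions, and off the walls $z$ is its gradient. So $z$ is constant on products of cells, and the setting of A.3 holds with $\gamma=0$. We obtain $\mathcal I(z)\ge0$, which contradicts (5).

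### Zonoids

Run Algorithm 2 with a zonotope $Y\subseteq Z$ at Hausdorff distance at most $\delta$ from $Z$. Its width in each coordinate direction is at most 2, so $\sum_j\alpha_j\le2d/r$.

**Truthfulness.** Fix the others' answers and put $\tau_{ij}=\langle\theta_i,x_j\rangle$. Up to a constant, agent $i$'s utility is a sum over lists. If she reports the interval $[t_k,t_{k+1})$ on list $j$, that list contributes
$$\alpha_j\sum_{1-M<l\le k}(\tau_{ij}-t_l)\bigl(q_{ij}(l)-q_{ij}(l-1)\bigr).$$
The increments of $q_{ij}$ are nonnegative, so the interval containing $\tau_{ij}$ is optimal.

Suppose she reports an interval at distance $D$ from $\tau_{ij}$. The terms that change have $|\tau_{ij}-t_l|\le D$, and their increments sum to at most $(D+18/M)/\lambda$. By Lemma 1, the gain is at most $C/(\lambda\beta M)$.

**Efficiency.** Put $s_j=\sum_i\tau_{ij}$. Unless $|s_j|\le\lambda/2+\sum_i|\hat\tau_{ij}-\tau_{ij}|$, the value $q_j$ maximizes $q\,s_j$ over $q\in[0,1]$. By Lemma 1, the loss is therefore at most
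$$N\delta+C\bigl(\lambda+1/M+(\beta M)^{-1/2}\bigr).\tag{7}$$
Fix $\delta$ and $\lambda$ small in terms of $\epsilon$, and take $M=\lfloor K/(2m)\rfloor$. $\square$

## D Proof of Theorem 3

**Upper bound.** Siegel (2023, Theorem 1) shows the following. Every probability measure $\mu$ on the unit sphere of $\mathbb R^d$ can be replaced by one supported on $m$ points, changing $\int|\langle n,e\rangle|\,d\mu(n)$ by at most $Cm^{-(d+2)/(2d-2)}$ for all unit $e$.

Apply this to (1), and shrink the resulting zonotope slightly about its center so that it lies in $Z$. This gives $\delta\le Cm^{-(d+2)/(2d-2)}$. For $\beta=\infty$, Algorithm 2 is exactly truthful. With $\lambda=1/M$, its loss (7) is at most $C(\delta+m/K)$. Choose $m=\lceil K^{(2d-2)/(3d)}\rceil$. Small $K$ are covered by a constant rule.

**Lower bound.** Let $Z$ be the unit ball, so that $h(e)=1$ for unit $e$. Consider an exactly truthful mechanism with loss at most $\epsilon$. We may assume that $\epsilon$ is small.

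Fix $y\in\frac14\Theta$ such that $y$ avoids agent 1's walls and $\omega=-y$ avoids agent 2's. Use (2) for this $\omega$. Let $t_H=\operatorname{dist}(y,H)$, and orient $n_H$ from $y$ toward $H$. All sums below run over walls with $t_H\le\frac14$.

*Most weight lies close to $y$.* If $\langle n_H,e\rangle\ge\frac12$, the ray $y+re$ crosses $H$ at some $r\in[t_H,\frac12]$. There the slope of $V$ increases by at least $b_H$. By Lemma 4, the total increase over $r\ge t$ is at most $\epsilon/t$. Averaging over $e$ gives
$$\sum_{t_H\ge t}b_H\le C\epsilon/t,\qquad\text{and hence}\qquad\sum b_Ht_H^{3/2}\le C\epsilon.\tag{8}$$

*The weights approximate the ball.* The chord slope of $V$ from $y+e/8$ to $y+e/4$ is $1+\mathcal O(\epsilon)$. In (2), the function $f$ contributes $\mathcal O(\epsilon)$ to this slope. The affine part and the walls with $t_H>\frac14$ contribute a linear function of $e$.

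With $s=\langle n_H,e\rangle$, each remaining wall contributes $b_H(|2s-8t_H|-|s-8t_H|)$. This equals $b_H|s|$ unless $0<s<8t_H$, where it differs by at most $2b_Hs$. The difference has $L^2$ norm at most $Cb_Ht_H^{3/2}$ on the sphere. Using (8) and taking even parts in $e$, we get
$$\Bigl\|1-\sum b_H|\langle n_H,\cdot\rangle|\Bigr\|_{L^2}\le C\epsilon.\tag{9}$$

*The weights are spread out.* This step follows Bourgain et al. (1989). Let $\mu=\frac12\sum b_H(\delta_{n_H}+\delta_{-n_H})$, with spherical harmonic components $\mu_k$. These vanish for odd $k$. For even $k$, integration against $|\langle n,e\rangle|$ multiplies $\mu_k$ by a number of absolute value at least $c(1+k)^{-(d+2)/2}$. So (9) gives
$$c\le\sum b_H\le C,\qquad\sum_{k\ge2}k^{-(d+2)}\|\mu_k\|_{L^2}^2\le C\epsilon^2 .$$

Put $\eta=\epsilon^{2/(d+2)}$. The Poisson integral of $\mu$ at radius $1-\eta$ has squared norm
$$\sum_k(1-\eta)^{2k}\|\mu_k\|_{L^2}^2\le C+C\epsilon^2\eta^{-(d+2)}\le C .$$
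The Poisson kernel is nonnegative and has squared norm at least $c\eta^{1-d}$. Dropping the cross terms between atoms yields $\sum b_H^2\le C\eta^{d-1}$.

*Counting walls.* By (8), the walls within distance $C_1\epsilon$ of $y$ carry at least half of $\sum b_H$, for a suitable constant $C_1$. By Cauchy–Schwarz, there are at least $c\eta^{1-d}$ of them. This holds for almost every $y\in\frac14\Theta$.

For uniformly random $y\in\frac14\Theta$, the expected number of such walls is at most $CK\epsilon$. Hence $K\ge c\,\epsilon^{-1}\eta^{1-d}=c\,\epsilon^{-3d/(d+2)}$. $\square$

## E Proof of Theorem 4

Fix $\delta\in(0,1)$. Choose $m$ allocations $a^1,\dots,a^m$ whose joint feature vectors are $\delta$-dense among those of $\mathcal F$ and affinely span $\mathbb R^{Nd}$. Define $v_i\in\mathbb R^m$ by $v_i(a)=c_i(a^1)-c_i(a)$. Let $\eta>0$ be small, with $\delta/\eta$ an integer.

**Queries.** For all pairs $a,a'$ of these allocations and all $t\in\eta\mathbb Z\cap[-2,2]$, ask whether $v_i(a)-v_i(a')\ge t$. Replace an answer vector that fits no type by that of type 0. Every deviation is then a misreported type.

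The answers determine the vector $\hat v_i$ obtained by rounding $v_i$ down to $\eta\mathbb Z^m$. For every $q\in\eta\mathbb Z^m$, they also determine the first maximizer of $v_i+q$.

**One rule per agent.** We smooth by a random perturbation, as in Dughmi and Roughgarden (2014). Let $\xi$ be uniform on $\{\eta,2\eta,\dots,\delta\}^m$, and put $q_i=\sum_{j\ne i}\hat v_j+\xi$. Let $\hat a_i$ be the first maximizer of $v_i+q_i$. Let $\pi_i$ be its law, and put $p_i=\mathbb E\,q_i(\hat a_i)$. Since $q_i$ does not depend on agent $i$'s answers, the rule $(\pi_i,p_i)$ is exactly truthful for her.

Every $\hat a_i$ equals the maximizer of $\sum_jv_j+\xi$, unless two coordinates of that vector are within $N\eta$ of each other. This event has probability at most $m^2(2N+1)\eta/\delta$. So $\pi_i-\pi_1\to0$ as $\eta\to0$, uniformly over types.

**One lottery.** By affine spanning, there is $\zeta\in\mathbb R^m$ with coordinate sum zero such that $\pi_1+\zeta$ and $\pi_i$ give the same expectation of $\phi_i$, for every $i$. We can take $\zeta$ to be a fixed linear function of the differences $\pi_i-\pi_1$. For small $\eta$ we have $\|\zeta\|_\infty\le\delta/m$, and then
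$$(1-\delta)(\pi_1+\zeta)+\delta\cdot\text{uniform}$$
is a lottery. Choose this lottery and pay $(1-\delta)p_i$.

Up to a term she cannot affect, agent $i$'s utility is $1-\delta$ times her utility under $(\pi_i,p_i)$. So the mechanism is exactly truthful. For small $\eta$, its loss is at most $C\delta$. Since $\delta$ was arbitrary, the theorem follows. $\square$

## F Three alternatives

Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero, and let $Z=\operatorname{conv}\{-e_1,-e_2,-e_3\}$. Then $h(e_k)=\frac12$ and $h(-e_k)=1$. Define
$$\Pi(g)=\sum_k\bigl[g(e_k)-g(0)\bigr]-2\sum_k\bigl[g(-e_k/2)-g(0)\bigr].$$
Popoviciu's inequality states that $\Pi(g)\ge0$ whenever $g$ is a convex function of a single linear form.

Suppose an exactly truthful mechanism has loss at most $\epsilon=0.06$. Apply Lemma 4 in a cell of agent 2 whose closure contains 0, and let $\omega\to0$ within it. By (2),
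$$\Pi(V)\ge\Pi(f)\ge-3\epsilon .$$
Along $e_k$, the slope of $V$ is at most $\frac12$. Along $-e_k$, at distance $r$ from the origin, it is at least $\max\{-\frac12,\,1-\epsilon/r\}$. Integrating these bounds gives
$$\Pi(V)\le-\tfrac32+6\epsilon\Bigl(1+\ln\frac3{4\epsilon}\Bigr).$$
Together they imply $\frac32\le9\epsilon+6\epsilon\ln\frac3{4\epsilon}<1.45$, a contradiction. $\square$
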